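\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\negl}{O(n^{-\infty})}
\newcommand{\nint}[1]{\langle #1\rangle}

\title{Strong Approximation of Copula Cram\'er--von Mises Statistics under Independence, Down to the Lattice Span}
\author{Claude}
\date{Autonomous unpublished manuscript}

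\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the Cram\'er--von Mises statistic of the bivariate empirical copula process on $[0,k_n/n]^2$, with weight $u^av^b$, where $a,b>-1$, the margins are independent and continuous, and $k_n/n\to\gamma>0$. Bouzebda and Zari approximated it almost surely by the same functional of a sequence of tied-down Brownian bridges, with error $n^{-1/4+o(1)}$. For integers $a,b$ we construct bridges with error $O(n^{-4-a-b})$. When the $k_n$ are also integers, we prove that no sequence of bridges achieves a smaller order, and we find the best constant. For the unweighted statistic the optimal bound is then $1/(4n^4)$. If $a$ or $b$ is not an integer, the error can be made smaller than every power of $1/n$. In both cases the same construction approximates the underlying empirical process uniformly at the rate $n^{-1/2}$, up to logarithms.\\[2pt]
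\noindent{\small{\bf AMS Subject Classifications}: Primary 60F17; secondary 60F15; 62G10; 62H10.}\\
\noindent{\small{\bf Keywords}: Empirical copula; Strong approximation; Lower bounds; Tests of independence; Random permutations.}
\end{abstract}

\section{Introduction}

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a random pair whose marginal distribution functions $G$ and $H$ are continuous. Write $\mathbb F_n$, $G_n$, $H_n$ for the joint and marginal empirical distribution functions of the first $n$ pairs. Put $G_n^{-1}(u)=\inf\{x:G_n(x)\ge u\}$, and define $H_n^{-1}$ likewise. The empirical copula, which goes back to \citet{D79}, is
\[
\mathbb C_n(u,v)=\mathbb F_n(G_n^{-1}(u),H_n^{-1}(v)).
\]
We always assume that $X_i$ and $Y_i$ are independent. The empirical copula process is then
\[
\mathbb G_n(u,v)=n^{1/2}(\mathbb C_n(u,v)-uv),\qquad (u,v)\in[0,1]^2 .
\]

\citet{DPY} approximated $\mathbb G_n$ uniformly by tied-down Brownian bridges $\mathbb B_n$, at the almost sure rate $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$. This rate comes from a representation of Bahadur--Kiefer type, which was studied further by \citet{D09}, \citet{Seg} and \citet{BP}. Tests of independence in the tradition of \citet{BKR} use quadratic functionals of $\mathbb G_n$. Set
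\[
Q_n(f)=\int_0^{k_n/n}\!\!\int_0^{k_n/n}u^av^bf(u,v)^2\,du\,dv,\qquad
\Omega_n=Q_n(\mathbb G_n),\qquad W_n=Q_n(\mathbb B_n).
\]
Following the treatment of the whole square by \citet{DPY}, \citet{BZ} proposed $\Omega_n$ for testing tail independence. For $k_n/n\searrow\gamma>0$, their Corollary 2.6 gives
\begin{equation}\label{old}
|\Omega_n-W_n|=O\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{3/4}\big)\quad\text{a.s.}
\end{equation}
(They write $a=2\nu_1$ and $b=2\nu_2$. We have restored the weight, which is missing from their Gaussian integral.) We know of no better almost sure rate, and of no lower bound, in the literature.

How far can (\ref{old}) be improved by a better choice of the bridges? We study this question under the following conditions, which cover the range of that corollary:
\begin{description}
\item{(C.1)} $0<k_n\le n$ and $k_n/n\to\gamma\in(0,1]$;
\item{(C.2)} $a>-1$ and $b>-1$ are fixed.
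\end{description}
The answer depends on the arithmetic of the weight. We speak of the \emph{integer case} when $a,b\in\{0,1,2,\dots\}$. In that case put $P_1=(a+1)(b+1)$, $P_2=(a+2)(b+2)$ and
\begin{equation}\label{span}
\lambda_n=\frac{\gcd(nP_2+2P_1,\;nP_2-2P_1)}{P_1P_2},\qquad h_n=\lambda_n\,n^{-4-a-b}.
\end{equation}
Then $1/(P_1P_2)\le\lambda_n\le1$, and $h_n=1/(2n^4)$ when $a=b=0$.

Theorem \ref{main} shows that, in the integer case, the right side of (\ref{old}) can be replaced by $h_n$. If the $k_n$ are integers, it can be replaced by $h_n/2$, but not by $th_n$ for any $t<1/2$. Outside the integer case every polynomial rate is attained. Nothing is lost in the approximation of the process, since our bridges still approximate $\mathbb G_n$ at the uniform rate quoted above. As in (\ref{old}), each $\mathbb B_n$ must have the law of a tied-down bridge, and the joint law of the sequence is free.

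The lower bound holds because $\Omega_n$ lies on a lattice. The work is in showing that there is no other obstruction. We prove that $\Omega_n$ is evenly spread at the finest scale even when $\mathbb G_n$ is known up to $n^{-1/2}$ times a power of $\log n$. A local limit theorem follows as a by-product.

Several of our tools have precedents. \citet{vZ} bounded characteristic functions of linear rank statistics, and \citet{BRR} proved local limit theorems for linear permutation statistics. \citet{Sch} studies microscopic probabilities for $U$-statistics and permutation patterns. We use different conditionings for different frequencies, as \citet{Ber} and \citet{SS} do for subgraph counts, and the Taylor expansion in \S\ref{long} is taken from that line of work. The cancellation in Lemma \ref{first} is of the kind found by \citet{Ver}. The use of one uniform variable for all $n$ comes from coupling proofs for convergence of densities; see \citet{Tho} and \citet{Set}.

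Section \ref{sec2} contains the main theorem, its proof and the application to tests. The Fourier estimate on which they rest is proved in \S\ref{sec3}.

\section{Behavior of the Cram\'er--von Mises statistic on pavements}\label{sec2}

We write $k=k_n$, $\ell=\log n$, $\nu=a+b$, and $\|\cdot\|$ for the sup-norm. The integer $n$ is always large. Positive constants $c,C$ may depend on $a,b,\gamma$ and on parameters declared fixed, and estimates are uniform in everything else. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-K})$ for every $K$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\subsection{Gaussian processes}

A bivariate Brownian bridge $\bB$ is a continuous centered Gaussian process on $[0,1]^2$ with covariance $(u\wedge u')(v\wedge v')-uu'vv'$. For a function $f$ on the square, let
\[
f^\circ(u,v)=f(u,v)-uf(1,v)-vf(u,1).
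\]
The tied-down bridge $\mathbb B=\bB^\circ$ has covariance $(u\wedge u'-uu')(v\wedge v'-vv')$. Put $W=Q_n(\bB^\circ)$. The next lemma lets us shift $W$ by a small change of $\bB$.

\begin{lemma}\label{gauss}
{\rm(a)} $W$ has a density $f_n$ whose supremum, total variation and Lipschitz constant are at most $C$.

{\rm(b)} For every Borel set $\mathcal A\subset C([0,1]^2)$, every interval $J$ and every $|t|\le n^{-1/3}$,
\[
\PP(\bB\in\mathcal A,\,W\in J+t)\le(1+n^{-1/4})\,\PP\big(\mathrm{dist}(\bB,\mathcal A)\le\ell^5|t|,\,W\in J\big)+\negl .
\]
\end{lemma}

\begin{proof}
The Karhunen--Lo\`eve expansion of $\mathbb B$ in $L^2([0,k/n]^2,u^av^b\,du\,dv)$ gives $W=\sum_j\beta_j\zeta_j^2$, where $\beta_1\ge\beta_2\ge\cdots$ and the $\zeta_j$ are independent standard normal linear functionals of $\bB$. Let $I=[\gamma/4,\gamma/2]$, and let $\psi$ belong to the span of $\sin(8\pi ju/\gamma)$, $1\le j\le r$. The weighted inner product of $\mathbb B$ with $u^{-a}v^{-b}\psi'(u)\mathbf 1_{I\times I}$ has variance $c\int_I\psi^2$, which is at least $cr^{-2}\int_I(\psi')^2$. By the min-max principle, $\beta_r\ge cr^{-2}$.

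In polar coordinates, $\beta_1\zeta_1^2+\beta_2\zeta_2^2$ is seen to be a mixture of exponential variables with means at least $2\beta_2$. Its density therefore has bounded supremum and variation. The same holds for $\beta_3\zeta_3^2+\beta_4\zeta_4^2$, so the convolution of the two densities is Lipschitz. Further convolution preserves these bounds, which proves (a).

For (b), take $r=\lceil\ell^2\rceil$ and write $(\zeta_1,\dots,\zeta_r)=\sqrt z\,\vartheta$, with $\vartheta$ a unit vector. Let $g_j=\EE(\zeta_j\bB)$. Then
\[
\bB=\sqrt z\sum_{j\le r}\vartheta_jg_j+\mathbf R,\qquad W=zq+Q_n(\mathbf R^\circ),\qquad q=\sum_{j\le r}\beta_j\vartheta_j^2\ge c\ell^{-4},
\]
where $z\sim\chi^2_r$ is independent of $(\vartheta,\mathbf R)$. By Cauchy--Schwarz, $\|\sum\vartheta_jg_j\|\le1$. Also $\PP(z<1)\le\PP(|\zeta_1|<1)^r$ is negligible. Fix $(\vartheta,\mathbf R)$ and, for $z\ge1$, substitute $z-t/q$ for $z$. This subtracts $t$ from $W$ and moves $\bB$ by at most $C\ell^4|t|$. The logarithmic derivative of the $\chi^2_r$ density is at most $r$ in modulus on $[1/2,\infty)$. Hence the density changes by a factor of at most $\exp(C\ell^6|t|)\le1+n^{-1/4}$.
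\end{proof}

\subsection{Asymptotic theory}

Let $\mathbb T_n,\mathbb U_n,\mathbb V_n$ be the joint and marginal empirical distribution functions of the uniform pairs $(G(X_i),H(Y_i))$, $i\le n$. Let $\alpha_n(u,v)=n^{1/2}(\mathbb T_n(u,v)-uv)$. We use three classical results.

\medskip\noindent{\bf Fact 1} \citep{Tus,CLB}. There are absolute constants $\Lambda_1,\Lambda_2,\Lambda_3>0$ such that, for each $n\ge2$, one can couple $\alpha_n$ with a bridge $\bB$ so that
\[
\PP\big(\|\alpha_n-\bB\|\ge n^{-1/2}(x+\Lambda_1\log n)\log n\big)\le\Lambda_2e^{-\Lambda_3x}\qquad\text{for all }x>0 .
\]

\noindent{\bf Fact 2} \citep[Theorem 11]{Str}. Let $\mu,\mu'$ be finite Borel measures of equal mass on two Polish spaces, and let $\Gamma$ be a closed subset of the product. Write $\Gamma(A)=\{y:(x,y)\in\Gamma\text{ for some }x\in A\}$. If $\mu(A)\le\mu'(\Gamma(A))$ for all compact $A$, then some measure carried by $\Gamma$ has marginals $\mu$ and $\mu'$.

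\medskip\noindent{\bf Fact 3} (Esseen's inequality; \citealp[Chapter V]{Pet}). Let $F_1$ be a distribution function. Let $F_2$ be a differentiable function of bounded variation with the same limits at $\pm\infty$. If $\varphi_1,\varphi_2$ are their Fourier--Stieltjes transforms, then for all $s_0>0$, with an absolute constant $C$,
\[
\|F_1-F_2\|\le C\int_{-s_0}^{s_0}\frac{|\varphi_1(s)-\varphi_2(s)|}{|s|}\,ds+\frac{C\|F_2'\|}{s_0}.
\]

Let $\sigma(i)$ be the $Y$-rank of the observation with $X$-rank $i$. The permutation $\sigma$ is uniform, and it is independent of the two vectors of uniform order statistics. We call the triple formed by $\sigma$ and these vectors the \emph{configuration} $\Xi_n$. It carries the same information as $\alpha_n$. For $0\le i,j\le n$, put
\[
N(i,j)=\#\{r\le i:\sigma(r)\le j\},\qquad D(i,j)=N(i,j)-ij/n .
\]
Then $n\mathbb C_n(u,v)=N(\lceil nu\rceil,\lceil nv\rceil)$ and $n\mathbb T_n(u,v)=N(n\mathbb U_n(u),n\mathbb V_n(v))$.

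The indicator of the set $\sigma(\{1,\dots,i\})$ is a word of $n$ independent Bernoulli$(i/n)$ letters, conditioned to have sum $i$. The conditioning event has probability at least $1/(n+1)$. So a property that holds w.o.p.\ for independent letters also holds w.o.p.\ for this word. By Hoeffding's inequality and symmetry, w.o.p., for all indices,
\begin{equation}\label{holder}
|D(i,j)-D(i,j')|\le\ell|j-j'|^{1/2},\qquad |D(i,j)-D(i',j)|\le\ell|i-i'|^{1/2}.
\end{equation}

We next identify the lattice. A change of variables gives
\begin{equation}\label{T}
T:=n^{4+\nu}\Omega_n=n\int_0^k\!\!\int_0^kx^ay^b\big(N(\lceil x\rceil,\lceil y\rceil)-xy/n\big)^2dx\,dy .
\end{equation}
Let $a_i=\int_{i-1}^ix^a\,dx$ and $a_i'=\int_{i-1}^ix^{a+1}dx$, and define $b_j,b_j'$ in the same way from $b$. For $1\le i,j\le k$, raising the single entry $N(i,j)$ from $z$ to $z+1$ increases (\ref{T}) by
\begin{equation}\label{d}
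d(i,j,z)=n(2z+1)a_ib_j-2a_i'b_j'.
\end{equation}
In the integer case, $P_1a_ib_j$ and $P_2a_i'b_j'$ are odd integers. Thus every $d(i,j,z)$ with $z\in\ZZ$ is an integer combination of
\begin{equation}\label{gen}
d(1,1,0)=\frac n{P_1}-\frac2{P_2}\qquad\text{and}\qquad d(1,1,-1)=-\frac n{P_1}-\frac2{P_2}.
\end{equation}
These two numbers generate $\lambda_n\ZZ$. Consequently, \emph{if $a,b$ and $k$ are integers, all values of $\Omega_n$ lie in one coset of $h_n\ZZ$.}

Our construction starts from the following coupling.

\begin{lemma}\label{first}
Under the coupling of Fact 1, w.o.p.,
\[
\|\alpha_n-\bB\|\le\varepsilon\quad\text{and}\quad|\Omega_n-W|\le\varepsilon,\qquad\text{where }\varepsilon=\ell^5n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\ell n^{-1/2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\mathbb U_n$ and $\mathbb V_n$ are w.o.p.\ within $\eta$ of the identity. On this event,
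\begin{equation}\label{twoD}
\begin{aligned}
\mathbb G_n(u,v)&=n^{-1/2}D(\lfloor nu\rfloor,\lfloor nv\rfloor)+O(n^{-1/2}),\\
\alpha_n^\circ(u,v)&=n^{-1/2}D(n\mathbb U_n(u),n\mathbb V_n(v))+O(\ell\eta),
\end{aligned}
\end{equation}
the last error being exactly $n^{-1/2}\alpha_n(u,1)\alpha_n(1,v)$.

Let $g$ be a deterministic function on $\{0,1/n,\dots,1\}$ with $|g(s)|\le s$. We claim that w.o.p.
\begin{equation}\label{spacing}
\int_0^{k/n}g(\mathbb U_n(u))u^a\,du=\int_0^{k/n}g(\lfloor nu\rfloor/n)u^a\,du+O(\eta).
\end{equation}
If $|s-u|\le\eta$, then $g(s)u^a=g(s)s^a\mathbf 1\{s\ge2\eta\}+O(\eta u^a)$. Since $|g(s)s^a|\le1$, replacing the restriction $u\le k/n$ by $s\le k/n$ changes either integral by a further $O(\eta)$. Up to $O(\eta)$, the two integrals are therefore $\sum c_is_i$ and $\sum c_i/n$. Here $s_0,\dots,s_n$ are the uniform spacings, and
\[
c_i=g(i/n)(i/n)^a\mathbf 1\{2n\eta\le i\le k\}\in[-1,1].
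\]
The spacings are independent exponential variables divided by their sum, so Bernstein's inequality gives (\ref{spacing}).

Condition on a permutation satisfying (\ref{holder}). Apply (\ref{spacing}) to $g(s)=D(ns,j)^2/(n\ell^2)$ for every $j$, and then apply its analogue in the second variable. With (\ref{twoD}), this shows that $|\Omega_n-Q_n(\alpha_n^\circ)|\le C\ell^3n^{-1/2}$ and $\|\alpha_n^\circ\|\le2\ell$ w.o.p. Fact 1 with $x=\ell^2$ gives $\|\alpha_n-\bB\|\le2\ell^3n^{-1/2}$ w.o.p., and the lemma follows.
\end{proof}

The key estimate says that $\Omega_n$ remains smooth when $N$ is almost known. It is proved in \S\ref{sec3}.

\begin{proposition}\label{fourier}
Let $\ell^{50}\le\omega\le n^{1/15}$ and $S=n^{1/2}/\omega$. There is a partition $\cZ$ of the permutations of $\{1,\dots,n\}$ with the following properties.

{\rm(a)} Within a class, the arrays $N$ differ by at most $2\omega^3\ell$ in sup-norm. In the integer case, the values of $\Omega_n$ within a class lie in one coset of $h_n\ZZ$.

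{\rm(b)} Let $s_*=\pi/h_n$ in the integer case. Otherwise let $s_*$ be any fixed power of $n$. Then
\[
\sup_{S\le|s|\le s_*}\EE\big|\EE(e^{\ii s\Omega_n}\mid\cZ)\big|=\negl .
\]
\end{proposition}

From now on, $h=h_n$ in the integer case. Otherwise $h=n^{-K}$, with $K\ge1$ fixed. Let $\tau$ be an integer multiple of $h$ between $(\omega/n)^{1/2}$ and $2(\omega/n)^{1/2}$, and let $R=\ell^4/S$. Then $h\le\varepsilon\le\tau\le R/2$, and
\begin{equation}\label{small}
\varepsilon/\tau+\tau S^2R\le C\ell^5\omega^{-1/2}.
\end{equation}

\begin{lemma}\label{flat}
Let $E$ be an event determined by the class of $\sigma$ and the order statistics. For every real $x$,
\begin{multline*}
\Big|\frac1h\PP\big(E,\,x\le\Omega_n<x+h\big)-\frac1\tau\PP\big(E,\,x\le\Omega_n<x+\tau\big)\Big|\\
\le C\tau S^2\,\PP\big(E,\,|\Omega_n-x|\le R\big)+\negl .
\end{multline*}
\end{lemma}

\begin{proof}
Let $\chi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with all the uniform laws on $[-1/(4j^2),1/(4j^2)]$, $j\ge1$. Then $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. Its inverse Fourier transform
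\[
\kappa(y)=\frac{\sin(3y/2)}{\pi y}\prod_{j\ge1}\frac{\sin(y/(4j^2))}{y/(4j^2)}
\]
satisfies $|\kappa'|\le C$ and $|\kappa(y)|\le Ce^{-c\sqrt{|y|}}$. Write $\varphi(s)=\EE(e^{\ii s\Omega_n}\mid\cZ)$ and
\[
p(y)=\EE\big(S\kappa(S(\Omega_n-y))\mid\cZ\big)=\frac1{2\pi}\int\chi(s/S)e^{-\ii sy}\varphi(s)\,ds .
\]
The bounds on $\kappa$ show that the oscillation of $p$ on $[x,x+\tau]$ is at most
\begin{equation}\label{osc}
C\tau S^2\,\PP(|\Omega_n-x|\le R\mid\cZ)+\negl .
\end{equation}

Let $J=[y,y+h)$. In the integer case, $J$ contains exactly one point $y_J$ of the coset in Proposition \ref{fourier}(a). By lattice inversion,
\[
\big|\PP(\Omega_n\in J\mid\cZ)-hp(y_J)\big|\le h\int_{S\le|s|\le\pi/h}|\varphi(s)|\,ds .
\]
In the other case, apply Fact 3 with $F_2'=p$ and with $s_0$ an arbitrarily large fixed power of $n$. It gives
\[
\Big|\PP(\Omega_n\in J\mid\cZ)-\int_Jp\Big|\le C\int_{S\le|s|\le s_0}|\varphi(s)|\,ds+\frac{CS}{s_0}.
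\]
In both cases, by Proposition \ref{fourier}(b), $h^{-1}\PP(\Omega_n\in J\mid\cZ)$ equals a value of $p$ on $J$, up to an error that is negligible in $L^1$. Use this for each of the $\tau/h$ intervals that make up $[x,x+\tau)$, apply (\ref{osc}), and integrate over $E$. Conditioning also on the order statistics changes nothing, because they are independent of $\sigma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume independent continuous margins and {\rm(C.1)--(C.2)}. On a suitable probability space, one can define the sequence $(X_i,Y_i)$ together with bivariate Brownian bridges $\bB_n$ such that, almost surely, for all large $n$,
\begin{equation}\label{unif}
\|\alpha_n-\bB_n\|\le n^{-1/2}(\log n)^{152},
\end{equation}
and such that $W_n=Q_n(\bB_n^\circ)$ has the following properties.
\begin{description}
\item{\rm(i)} If $a$ and $b$ are integers, then almost surely, for all large $n$,
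\[
|\Omega_n-W_n|\le\begin{cases}h_n/2&\text{if $k_n$ is an integer},\\ h_n&\text{otherwise}.\end{cases}
\]
\item{\rm(ii)} If $a$ or $b$ is not an integer, then almost surely $n^K|\Omega_n-W_n|\to0$ for every $K$.
\end{description}
Conversely, suppose that $a,b$ are integers and that $k_n$ is an integer for infinitely many $n$. Then every sequence of tied-down bridges $\mathbb B_n$, defined on the same space as the observations, satisfies
\begin{equation}\label{lower}
\PP\Big(\limsup_{n\to\infty}\frac{|\Omega_n-Q_n(\mathbb B_n)|}{h_n}\ge t\Big)\ge1-2t,\qquad0<t<\tfrac12 .
\end{equation}
In particular, this upper limit is almost surely positive, and no constant below $1/2$ bounds it almost surely.
\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} Let $k_n$ be an integer, and let $x_n+h_n\ZZ$ be the coset that carries $\Omega_n$. Since $f_n$ has variation at most $C$, the distance from $Q_n(\mathbb B_n)$ to this coset is at least $th_n$ with probability $1-2t+O(h_n)$. By Fatou's lemma, this happens for infinitely many such $n$ with probability at least $1-2t$. This proves (\ref{lower}).

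\smallskip
\emph{Step 2: a matching inequality.} Take $\omega=\ell^{50}$ and $\rho=\ell^{152}n^{-1/2}$. Partition the line into cells $[x,x+h)$. If $a,b,k$ are integers, center the cells at the points of $x_n+h_n\ZZ$.

Configurations form a Polish space, the product of a finite set and two open simplices. For a configuration $\xi$, let $\alpha_\xi$ be its empirical process, and let $J(\xi)$ be the cell containing its value of $\Omega_n$. Define
\[
\Gamma=\big\{(\xi,f):\ f\in C([0,1]^2),\ \|\alpha_\xi-f\|\le\rho,\ Q_n(f^\circ)\in\overline{J(\xi)}\big\}.
\]
This set is closed. Indeed, $J(\xi)$ depends only on the permutation. Also $\|\alpha_\xi-f\|$ is a maximum over the closed rectangles cut out by the order statistics, and so is continuous in $(\xi,f)$. We claim that for all large $n$ and all compact $A$,
\begin{equation}\label{hall}
\PP(\Xi_n\in A)\le(1+1/\ell)\,\PP(\bB\in\Gamma(A))+n^{-2}.
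\end{equation}

Suppose first that $J(\xi)$ is the same cell $J=[x,x+h)$ for all $\xi\in A$, and put
\[
q=\PP(\bB\in\Gamma(A),\,W\in J).
\]
Let $E$ be the event that $\Xi_n$ can be brought into $A$ by replacing $\sigma$ with a permutation of the same class. Such a replacement moves $\alpha_n$ by at most $2\ell^{151}n^{-1/2}$. Under the coupling of Lemma \ref{first}, apart from an event of negligible probability, $E$ therefore implies that
\[
\bB\in\mathcal A:=\Big\{f:\inf_{\xi\in A}\|\alpha_\xi-f\|\le\rho/2\Big\}\qquad\text{and}\qquad|\Omega_n-W|\le\varepsilon .
\]
Let $I\subset[x-R,x+R]$ be an interval. Its $\varepsilon$-neighborhood is covered by at most $(|I|+3\varepsilon)/h$ translates $J+t$ with $|t|\le2R$. Since $2R\le n^{-1/3}$ and $2\ell^5R<\rho/2$, Lemma \ref{gauss}(b) yields
\[
\PP(E,\,\Omega_n\in I)\le(1+n^{-1/4})\frac{|I|+3\varepsilon}{h}\,q+\negl .
\]
Insert this into Lemma \ref{flat}, once with $I=[x,x+\tau)$ and once with $I=[x-R,x+R]$. By (\ref{small}),
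\[
\PP(\Xi_n\in A)\le\PP(E,\,\Omega_n\in J)\le(1+C\ell^{-20})\,q+\negl .
\]

A general compact set $A$ splits into compact pieces according to $J(\xi)$. There are $O(n/h)$ pieces, because $0\le\Omega_n\le Cn$. The events $\{W\in J\}$ are disjoint, so summing over the pieces proves (\ref{hall}).

Outside the integer case, (\ref{hall}) holds for each $K$ once $n$ exceeds a threshold depending on $K$. It thus holds for all large $n$ with $h=n^{-K(n)}$, if $K(n)\to\infty$ slowly enough. We use this $h$ in the last step.

\smallskip
\emph{Step 3: construction of the bridges.} Let $\mu,\mu'$ be the laws of $\Xi_n$ and $\bB$. As in \citet{BEH}, add to each space an isolated point $*$, related to every point of the other space. By (\ref{hall}), Fact 2 applies to the measures
\[
\mu+(\ell^{-1}+n^{-2})\delta_*\qquad\text{and}\qquad(1+\ell^{-1})\mu'+n^{-2}\delta_* .
\]
Restrict the resulting measure to $\Gamma$, and call the restriction $\Pi_n$. Its first marginal is $g_n\mu$, where $0\le g_n\le1$ and $\int(1-g_n)\,d\mu\le n^{-2}$. Its second marginal $\Pi_n'$ is at most $(1+\ell^{-1})\mu'$.

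Take one uniform variable $U_0$ on $(0,1)$, independent of all the observations. If
\begin{equation}\label{accept}
U_0<g_n(\Xi_n)/(1+\ell^{-1}),
\end{equation}
draw $\bB_n$ from the conditional law of $\Pi_n$ given the first coordinate $\Xi_n$. Otherwise draw it from the positive measure $\mu'-\Pi_n'/(1+\ell^{-1})$, normalized. The mass of this measure is the probability that (\ref{accept}) fails, so $\bB_n$ has law exactly $\mu'$. For the finitely many small $n$, use any bridge.

Since $\sum_n\EE(1-g_n(\Xi_n))<\infty$, the right side of (\ref{accept}) tends to $1$ almost surely. Hence, almost surely, (\ref{accept}) holds and $(\Xi_n,\bB_n)\in\Gamma$ for all large $n$. This gives (\ref{unif}), (i) and (ii).
\end{proof}

\begin{remark}
By (\ref{unif}), replacing the bridges of Fact 1 with ours changes $\|\mathbb G_n-\bB_n^\circ\|$ by only $O(n^{-1/2}\ell^{152})$ almost surely. The uniform approximations of \citet{DPY} and \citet{BZ} are therefore unaffected. The lower bound applies, for example, to $k_n=\gamma n$ with $\gamma\in(0,1]$ rational, which also meets the monotonicity conditions of the latter paper.
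\end{remark}

\begin{remark}
The almost sure rate cannot be attained in mean. For $a=b=0$ and $k_n=n$, we have $\EE W_n=1/36$, while the hypergeometric variance formula gives
\[
\EE\Omega_n\ge n^{-3}\sum_{i,j}\frac{i(n-i)j(n-j)}{n^2(n-1)}=\frac{(n-1)(n+1)^2}{36n^3}.
\]
So every coupling has $\EE|\Omega_n-W_n|\ge(1+o(1))/(36n)$. Step 3 makes the exceptional events overlap as $n$ varies. We make no claim about bridges that are required to come from a single Kiefer process.
\end{remark}

\subsection{Application to tests of tail independence}

The same estimates describe the null distribution of the test statistic at fine scales.

\begin{corollary}
Assume independent continuous margins and {\rm(C.1)--(C.2)}. Let $h=h_n$ if $a,b$ are integers, and otherwise let $h=n^{-K}$ with any fixed $K\ge1$. Then
\[
\sup_x\big|h^{-1}\PP(x\le\Omega_n<x+h)-f_n(x)\big|=O(n^{-1/31}).
\]
In particular, if $a,b,k_n$ are integers, then $\PP(\Omega_n=x)=h_n\{f_n(x)+O(n^{-1/31})\}$, uniformly on the coset of $h_n\ZZ$ that carries $\Omega_n$.
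\end{corollary}

\begin{proof}
Take $\omega=n^{1/15}$. Lemmas \ref{gauss}(a) and \ref{first} give $\PP(|\Omega_n-x|\le R)\le CR$ and
\[
\tau^{-1}\PP(x\le\Omega_n<x+\tau)=f_n(x)+O(\tau+\varepsilon/\tau).
\]
Apply Lemma \ref{flat} to the sure event and use (\ref{small}).
\end{proof}

\section{The conditional characteristic function}\label{sec3}

This section proves Proposition \ref{fourier}. Let $\nint x$ be the distance from $x$ to $\ZZ$, and note that $|\cos\pi x|\le1-\nint x^2$. Put $\theta=s/(2\pi n^{4+\nu})$, so that $e^{\ii s\Omega_n}=e^{2\pi\ii\theta T}$. It suffices to treat
\[
\frac{n^{-\nu-7/2}}{2\pi\omega}\le|\theta|\le\theta_*,
\]
where $\theta_*=1/(2\lambda_n)$ in the integer case and $\theta_*$ is a fixed power of $n$ otherwise. By Jensen's inequality, we may refine $\cZ$ in a way that depends on $\theta$.

\subsection{The partition}

Put
\[
m=\lfloor\omega^3\rfloor\le n^{1/5},\qquad L_*=\lfloor n\ell^{-7}\rfloor,\qquad i_0=\lfloor k/4\rfloor,\qquad\cJ=\ZZ\cap[k/2,3k/4],
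\]
and let $\mathcal L=\{m,2m,4m,\dots\}\cap[1,L_*]$. We single out two families of pairs of positions:
\begin{itemize}
\item the \emph{short pairs} $(i,i+1)$, for odd $i\in\cJ$;
\item the \emph{long pairs} $(i_0-t,i_0+t)$, for $L\le t<L+m$ and $L\in\mathcal L$.
\end{itemize}
All these pairs are disjoint. A pair is \emph{active} if both values of $\sigma$ on it are at most $k$. The class of $\sigma$ consists of the permutations obtained by exchanging the two values in any set of active pairs. Given the class, the orders in the active pairs are independent and uniform.

Suppose that positions $i<i'$ carry the values $p<q$. Passing from the decreasing to the increasing order adds the indicator of $[i,i')\times[p,q)$ to $N$. Different short pairs act on different columns. Within a class, $N$ thus varies by at most $1+m|\mathcal L|\le2\omega^3\ell$, and only at entries with both indices at most $k$. Together with (\ref{d}) and (\ref{gen}), this proves Proposition \ref{fourier}(a).

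Fix an integer $M\ge4$, to be chosen in \S\ref{short}. For $k/5\le i\le3k/4$, let $\cG_i$ be the event that the following three properties hold. It depends only on $\sigma(\{1,\dots,i\})$.
\begin{description}
\item{(G.1)} $|D(i,j)-D(i,j')|\le\ell|j-j'|^{1/2}$ for all $j,j'$.
\item{(G.2)} There are $j,j'\in\cJ$ with $|j-j'|\le n\ell^{-4}$ and $|D(i,j)-D(i,j')|\ge n^{1/2}\ell^{-2}$.
\item{(G.3)} In the indicator word of $\sigma(\{1,\dots,i\})$, every stretch of $\lfloor\ell^2\rfloor$ letters contains a copy of the word $(0^{M-1}1)^M$ that starts at an index congruent to $1$ modulo $M$.
\end{description}

\begin{lemma}\label{good}
The event $\cG_i$ holds w.o.p. On $\cG_i$, there is an interval $\cJ_0\subset\cJ$ of $L_*$ integers on which $D(i,\cdot)$ has constant sign and modulus at least $n^{1/2}\ell^{-2}/3$.
\end{lemma}

\begin{proof}
Property (G.1) is part of (\ref{holder}). For the others we may again use independent letters, whose parameter $i/n$ stays away from $0$ and $1$. The set $\cJ$ contains $c\ell^4$ disjoint blocks of length $\lfloor n\ell^{-4}\rfloor$. By the central limit theorem, each gives (G.2) with probability at least $c$. Each stretch in (G.3) offers $c\ell^2$ disjoint admissible places for the word, and each succeeds with probability at least $c$. This proves the first assertion.

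By (G.2), $|D(i,j)|\ge n^{1/2}\ell^{-2}/2$ for some $j\in\cJ$. By (G.1), $D(i,\cdot)$ changes by at most $n^{1/2}\ell^{-5/2}$ within distance $L_*$ of this $j$.
\end{proof}

We also need the fact that a sequence which travels far in small steps cannot concentrate modulo $1$.

\begin{lemma}\label{spread}
Let $(y_t)$ be a finite real sequence with $|y_{t+1}-y_t|\le\mu$ and $\max y_t-\min y_t\ge\varrho\ge100\mu>0$. If $0<|\theta|\mu\le1/100$, then for every real $y$,
\[
\sum_t\nint{\theta y_t-y}^2\ge c\,\frac\varrho\mu\,\min(1,|\theta|\varrho)^2 .
\]
\end{lemma}

\begin{proof}
By scaling we may take $\theta=1$. Put $l=\min(1,\varrho)$, so that $\mu\le l/100$. The interval $[\min y_t,\max y_t]$ contains at least $\varrho/(2l)$ non-overlapping intervals of length $l$. Each contains an open subinterval of length $l/4$ on which $\nint{\,\cdot-y}\ge l/8$. Each such subinterval contains at least $l/(8\mu)$ terms of the sequence.
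\end{proof}

\subsection{Low frequencies}\label{long}

Suppose that $|\theta|\le n^{-\nu-2.9}$. Choose the largest $L\in\mathcal L$ for which
\[
w:=|\theta|Ln^{\nu+5/2}\le\ell^{-2}.
\]
The value $L=m$ is admissible. By maximality, either $w>\ell^{-2}/2$ or $L>L_*/2$. In both cases $w\ge c\ell^{-7}/\omega$.

Refine $\cZ$ by revealing the orders in all pairs except the $m$ long pairs with $L\le t<L+m$. Encode the orders in the active ones among these by independent signs $\epsilon_t$. Viewed as a step function of $(x,y)$, as in (\ref{T}),
\[
N=\bar N+\frac12\sum_t\epsilon_t\mathbf 1_{\mathcal R_t},
\]
where $\bar N$ and the rectangles $\mathcal R_t$, of width $2t\le4L$, are fixed by the conditioning. Hence
\[
T=T_0+\frac12\sum_t\epsilon_t\Delta_t+\Psi(\epsilon),\qquad
\Delta_t=2n\iint_{\mathcal R_t}x^ay^b(\bar N-xy/n)\,dx\,dy .
\]
Here $T_0$ is constant, and $\Psi$ is the quadratic form with coefficients $(n/4)\iint_{\mathcal R_t\cap\mathcal R_{t'}}x^ay^b$. Since $\iint_{\mathcal R_t}x^ay^b\le CLn^{\nu+1}$, the moduli of the coefficients of $\theta\Psi$ have sum at most
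\begin{equation}\label{quad}
Cm^2wn^{-1/2}\le Cn^{-1/10}.
\end{equation}

Fix an interval of $L_*$ integers in $\cJ$. Call $t$ \emph{wide} if $\sigma(i_0-t)$ lies in its first third and $\sigma(i_0+t)$ in its last third. When the $m$ pairs are exposed in turn, each is wide with conditional probability at least $c\ell^{-14}$, because $m=o(L_*)$. By Chernoff's bound and a union bound, w.o.p.\ every such interval has at least $cm\ell^{-14}$ wide indices.

Suppose that $\sigma$ has this property and satisfies (\ref{holder}) and $\cG_{i_0}$. Use the interval $\cJ_0$ of Lemma \ref{good}, and let $t$ be wide. We have $\bar N-xy/n=D(\lceil x\rceil,\lceil y\rceil)+O(m)$. By (\ref{holder}) and Lemma \ref{good}, this function has constant sign on $\mathcal R_t$, and its modulus there lies between $n^{1/2}\ell^{-2}/4$ and $2\ell n^{1/2}$. The area of $\mathcal R_t$ is at least $cLn\ell^{-7}$. Thus $cw\ell^{-9}\le|\theta\Delta_t|\le C\ell w<1/2$, and
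\begin{equation}\label{sumlong}
\sum_t\nint{\theta\Delta_t}^2\ge cm\ell^{-14}\big(\ell^{-16}/\omega\big)^2\ge c\,\omega\ell^{-46}\ge c\ell^4 .
\end{equation}

For fixed $r$, replace $e^{2\pi\ii\theta\Psi}$ by its Taylor polynomial of degree $r$. By (\ref{quad}), the error is $O(n^{-r/10})$. The result is a polynomial of degree at most $2r$ in the signs, and the moduli of its coefficients have sum at most $2$. Multiply one of its monomials by $\exp(\pi\ii\theta\sum\epsilon_t\Delta_t)$ and take the expectation. Every sign absent from the monomial contributes a factor $\cos(\pi\theta\Delta_t)$, so by (\ref{sumlong}) the modulus is at most $\exp(2r-c\ell^4)$. Since $r$ is arbitrary, Proposition \ref{fourier}(b) holds in this range.

\subsection{High frequencies}\label{short}

Suppose now that $n^{-\nu-2.9}\le|\theta|\le\theta_*$. Refine $\cZ$ by revealing the orders in the long pairs. For a short pair $(i,i+1)$, put
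\[
z_j=N(i-1,j),\qquad F(p)=\sum_{1\le j<p}d(i,j,z_j).
\]
If the pair is active, with values $p<q$, let $\Delta_i=F(q)-F(p)$. Otherwise let $\Delta_i=0$. By (\ref{d}), an exchange in an active pair changes $T$ by $\pm\Delta_i$, whatever the orders in the other short pairs. The conditional characteristic function therefore has modulus $\prod_i|\cos(\pi\theta\Delta_i)|$. Here and below, $i$ runs over the odd elements of $\cJ$.

Let $\delta_i(\theta)$ be the minimum of $\EE(\nint{\theta\Delta_i}^2\mid\sigma(1),\dots,\sigma(i-1))$ on the event $\cG_{i-1}$. Put $\Sigma(\theta)=\sum_i\delta_i(\theta)$, which is not random. Successive conditioning gives
\[
\EE\prod_i|\cos(\pi\theta\Delta_i)|\le e^{-\Sigma(\theta)}+\sum_i\PP(\cG_{i-1}^c).
\]
It remains to prove that
\begin{equation}\label{goal}
\Sigma(\theta)\ge cn^{1/10}.
\end{equation}
In the integer case we take
\[
M_0=2^{a+2}(a+1)!\,(b+1)!,\qquad M=M_0P_1P_2\ge b+4 .
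\]
Otherwise we take any fixed $M\ge b+4$ with $n^{M-\nu-5}\ge\theta_*$.

\medskip\noindent\emph{Step 1: differences in the values.}
Fix $i$, and fix $\sigma(1),\dots,\sigma(i-1)$ in $\cG_{i-1}$. Call the unused values \emph{free}. By (G.1), at least $cn$ elements of $\cJ$ are free. The pair $(\sigma(i),\sigma(i+1))$ is uniform among pairs of distinct free values. The conditional mean of $\nint{\theta\Delta_i}^2$ is therefore at least
\[
\frac cn\,\min_y\sum_{p\in\cJ\text{ free}}\nint{\theta F(p)-y}^2 .
\]
Let $\cP$ be the set of $p$ such that $p,\dots,p+M-2$ are free elements of $\cJ$. By (G.3), every point of $\cJ$ is within $\ell^2$ of $\cP$. Let $\nabla$ be the forward difference operator. By the triangle inequality for $\nint\cdot$, for each $0\le r\le M-2$ the conditional mean is at least
\begin{equation}\label{diff}
\frac cn\sum_{p\in\cP}\nint{\theta\nabla^rF(p)-y_r}^2,
\end{equation}
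where $y_0$ is some real number and $y_r=0$ for $r\ge1$.

If $p\in\cP$, then $z_j=z_p$ for $p\le j\le p+M-2$. Hence, for $1\le r\le M-2$,
\begin{equation}\label{exact}
\nabla^rF(p)=n(2z_p+1)a_i\nabla^{r-1}b_p-2a_i'\nabla^{r-1}b_p' .
\end{equation}
Write $(x)_r=x(x-1)\cdots(x-r+1)$ and $D_p=D(i-1,p)$. For $i,p\in\cJ$ we have $a_i=i^a+O(n^{a-1})$ and $\nabla^{r-1}b_p=(b)_{r-1}p^{b+1-r}+O(n^{b-r})$, and similarly for $a_i'$ and $b_p'$. Substitute $z_p=(i-1)p/n+D_p$ and use $(b+1)_{r-1}-(b)_{r-1}=(r-1)(b)_{r-2}$. This gives
\begin{equation}\label{asym}
\nabla^rF(p)=2n(b)_{r-1}i^ap^{b+1-r}D_p-2(r-1)(b)_{r-2}\,i^{a+1}p^{b+2-r}+O(n^{\nu+2-r}).
\end{equation}
For $r=1$ the second term is absent, and the formula holds for all $p\in\cJ$.

We apply Lemma \ref{spread} to $\nabla^rF(p)$, with $p$ increasing through $\cP$. Write $|\theta|=n^{-\nu-x}$. The parameters are as follows.
\[
\begin{array}{l|c|c|c}
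&\text{step bound }\mu&\text{range }\varrho&\text{values of }x\text{ treated}\\ \hline
r=0\rule{0pt}{14pt}&C\ell^3n^{\nu+3/2}&c\ell^{-9}n^{\nu+5/2}&[1.6,\ 2.9]\\[2pt]
r=1&C\ell^2n^{\nu+1}&c\ell^{-2}n^{\nu+3/2}&[1.1,\ 1.6]\\[2pt]
r\ge2,\ (b)_{r-1}\ne0&C\ell^2n^{\nu+2-r}&cn^{\nu+3-r}&[2.1-r,\ 3.1-r]
\end{array}
\]
The step bounds follow from (\ref{asym}), since the gaps in $\cP$ are $O(\ell^2)$, $|D_p|\le\ell n^{1/2}$ and $|D_{p+1}-D_p|\le1$. The ranges are obtained as follows.
\begin{itemize}
\item For $r=0$, sum $\nabla F$ between the first and last points of $\cP$ in the interval $\cJ_0$ of Lemma \ref{good}.
\item For $r=1$, use points of $\cP$ within $\ell^2$ of the two points in (G.2). The variation of the factor $p^b$ between them contributes only $O(\ell^{-3}n^{\nu+3/2})$.
\item For $r\ge2$, the second term of (\ref{asym}) has derivative $-2(r-1)(b)_{r-1}i^{a+1}p^{b+1-r}$ in $p$, while the first term is $O(\ell n^{\nu+5/2-r})$.
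\end{itemize}
In each row, Lemma \ref{spread} bounds the sum in (\ref{diff}) below by $n^{0.2-o(1)}$. Summing over $i$ gives (\ref{goal}) for the listed values of $x$.

If $b$ is not an integer, all $r\le M-2$ are allowed, and the proof is complete. If $b$ is an integer, the values $r\le b+1$ prove (\ref{goal}) for $|\theta|\le n^{-a-1.1}$.

\medskip\noindent\emph{Step 2: differences in the positions.}
Let $b$ be an integer. Then $b_p$ and $b_p'$ are monic polynomials in $p$ of degrees $b$ and $b+1$. So (\ref{exact}) gives $\nabla^{b+2}F(p)=-2(b+1)!\,a_i'$ on $\cP$. Put $\theta_1=2(b+1)!\,\theta$, and let $\nabla_2$ be the difference operator in $i$ with step $2$. Since $|\cP|\ge cn\ell^{-2}$, the bound (\ref{diff}) and the triangle inequality give, for each fixed $r\ge0$,
\begin{equation}\label{pos}
\Sigma(\theta)\ge c\ell^{-2}\sum_i\nint{\theta_1a_i'}^2\ge c\ell^{-2}\sum_{i:\,i+2r\in\cJ}\nint{\theta_1\nabla_2^ra_i'}^2 .
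\end{equation}
If $(a+1)_{r+1}\ne0$, the increments of the sequence $\nabla_2^ra_i'$ are asymptotic to $2^{r+1}(a+1)_{r+1}i^{a-r}$. Lemma \ref{spread} then applies with $\mu=Cn^{a-r}$ and $\varrho=cn^{a+1-r}$. It bounds the last sum in (\ref{pos}) below by $cn^{0.8}$ whenever
\[
n^{r-a-1.1}\le|\theta|\le n^{r-a-0.1}.
\]
If $a$ is not an integer, all $r$ are allowed, and the proof is complete.

If $a$ is an integer, the values $r\le a$ prove (\ref{goal}) for $|\theta|\le n^{-0.1}$. For $r=a+1$ we have $\theta_1\nabla_2^ra_i'=M_0\theta$. Hence (\ref{pos}) also proves (\ref{goal}) whenever $\nint{M_0\theta}\ge n^{-0.2}$.

\medskip\noindent\emph{Step 3: frequencies near rational points.}
We are left with the integer case and with
\[
\theta=\theta_0+\theta',\qquad M_0\theta_0\in\ZZ,\qquad|\theta'|\le n^{-0.2},\qquad n^{-0.1}<|\theta|\le1/(2\lambda_n).
\]
Note that $P_1P_2\,d(i,j,z)$ is a polynomial in $i,j,z$ with integer coefficients.

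Suppose first that $|\theta'|\ge n^{-\nu-2.9}$. Since $M\theta_0\Delta_i\in\ZZ$, we have $\nint{M\theta'\Delta_i}\le M\nint{\theta\Delta_i}$. Thus $\Sigma(\theta)\ge M^{-2}\Sigma(M\theta')$. As $n^{-\nu-2.9}\le|M\theta'|\le n^{-0.1}$, Steps 1 and 2 give (\ref{goal}).

Suppose finally that $|\theta'|<n^{-\nu-2.9}$. We have $0<|\theta_0|\lambda_n<1$, and the two numbers in (\ref{gen}) generate $\lambda_n\ZZ$. So there is $z\in\{0,-1\}$ with $\theta_0d(1,1,z)\notin\ZZ$. It follows that $\nint{\theta_0d(i,p,z_p)}\ge1/M$ whenever
\[
(i,p,z_p)\equiv(1,1,z)\pmod M .
\]
Consider a copy in $\cJ$ of the word in (G.3). Its $M$ blocks start at points $p\in\cP$ with $p\equiv1\pmod M$, and $z_p$ increases by one from each block to the next. One of these points therefore has $z_p\equiv z\pmod M$. In all there are at least $cn\ell^{-2}$ such points.

Moreover $\nabla F(p)=d(i,p,z_p)$, and $\theta'\nabla F(p)=o(1)$ by (\ref{asym}). Thus (\ref{diff}) with $r=1$ gives $\delta_i(\theta)\ge c\ell^{-2}$ for every $i\in\cJ$ with $i\equiv1\pmod M$. These $i$ are odd, because $M$ is even. Hence $\Sigma(\theta)\ge cn\ell^{-2}$. This proves (\ref{goal}) in the last case, and with it Proposition \ref{fourier}. \hfill$\Box$

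\end{document}
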